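# A SHORT PROOF OF AGRAWAL'S THEOREM FOR THE CONTINUUM-ARMED BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the main theorem of Agrawal's paper on the continuum-armed bandit problem. The theorem bounds the uniform error of a window estimator, with a sharp constant, almost surely and in every $L^p$. We write each window as the difference of two sets and apply Chernoff's bound with one union bound over all times. This gives both modes of convergence at once, with no maximal inequality. The monotonicity conditions on the bandwidth are not needed, and the constant in the accompanying large deviations estimate improves from $1/8$ to $1/2$. We then deduce the bounds on the learning loss.

**Key words.** bandit problems, continuous arms, window estimator, moving averages, learning loss

**AMS subject classifications.** Primary, 93E35, 62G20; Secondary, 60F15, 60F25.

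## 1. Introduction.

This paper concerns a bandit whose arms form an interval and whose mean reward is Hölder continuous. Agrawal [1] controls such a bandit by sampling along a fixed sequence of arms, estimating the mean reward by local averages, and playing the apparent best arm between samples. His main result [1, Thm. 3.1] gives the uniform rate of this estimator with a sharp constant, and his bounds on the learning loss follow from it. Kleinberg [7] later obtained a smaller expected loss by running a finite-armed algorithm on a grid. That argument concerns a different scheme and does not give Agrawal's theorem.

The difficulty in the theorem lies in the largest moving sum of the noise. In [1, §4], a maximal inequality of de Acosta and Kuelbs [4] first gives an almost sure bound with too large a constant. A subsequence argument then corrects the constant. The $L^p$ bound is proved separately, through uniform integrability and a technique of Hoffmann-Jørgensen [6]. For random designs and much more general kernels, sharp almost sure constants were found by Einmahl and Mason [5] and by Varron and Van Keilegom [9]. Their method uses truncation, a maximal Bernstein inequality on a grid, and Talagrand's inequality with a moment bound between grid points.

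We need none of these inequalities. We round each window outward, in time as well as in space. There are few enough rounded windows for a union bound to give the sharp constant. The sets added by rounding are small and only polynomially many, so the same union bound disposes of them. The outcome is a pathwise estimate involving one random variable with an exponential tail, from which the almost sure and $L^p$ statements are both immediate.

The ingredients are familiar. Rounding is the first step of chaining, and grids in time, bandwidth, and location appear in [9]. Sparse approximating families of intervals and rectangles are used for scan statistics by Arias-Castro, Donoho, and Huo [2] and by Walther [10], who applies a union bound with size-dependent thresholds. Weighted union bounds are standard in model selection [3]. The separation of bias from noise and the accounting of the loss follow [1]. Our contribution is the short argument of §4, which replaces [1, §4] in the proof of the theorem.

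Section 2 fixes the model. The main theorem is stated in §3 and reduced there to a bound on moving sums, which is proved in §4. Section 5 derives the bounds on the learning loss. Two counting estimates are proved in the appendix. No result from the cited works is assumed.

## 2. The problem.

The set of arms is $\mathcal U=[\Delta,1-\Delta]$, where $0<\Delta<1/2$. Playing $U_n$ at time $n$ earns $m(U_n)+W_n$. Given the past and $U_n=u$, the noise $W_n$ has mean zero and a law that depends only on $u$. We assume that for some $\varsigma,s_0>0$,

$$E[e^{sW_n}\mid U_n=u]\le e^{\varsigma^2s^2/2}\qquad\text{for all } |s|\le s_0,\ u\in\mathcal U. \tag{1}$$

Let $\sigma$ be the infimum of those $\varsigma$ for which such an $s_0$ exists.

The unknown function $m$ belongs to the class $ulL(\alpha,L,\delta)$, where $0<\alpha\le1$, $L\ge0$, and $\delta>0$. This means that $|m(u)-m(u')|\le L|u-u'|^\alpha$ whenever $|u-u'|\le\delta$. With $m^*=\max m$, the *learning loss* and the *$\epsilon$-learning loss* are

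$$L_n=\sum_{i=1}^n\bigl(m^*-m(U_i)\bigr),\qquad L_n^\epsilon=\#\{i\le n: m^*-m(U_i)>\epsilon\}. \tag{2}$$

We exclude the trivial case $L=\sigma=0$. The noise has variance at most $\sigma^2$, so if $\sigma=0$ every noise term below vanishes almost surely. In the proofs we may therefore take $\sigma>0$.

As in [1], "$\limsup X_n\le c$ in $L^p$" means $\limsup\|X_n\|_p\le c$. Throughout, $1\le p<\infty$ is arbitrary. We write $|F|$ for the size of a finite set and $|I|$ for the length of an interval.

## 3. The learning scheme.

We use the design and the estimator of [1]. If $i-1=\sum_{k\ge0}d_k2^k$ in binary, put $\tilde u_i=\sum_{k\ge0}d_k2^{-k-1}$. This is the van der Corput sequence. The $i$th arm sampled is the point $u_i$ of $\mathcal U$ nearest to $\tilde u_i$. Because these arms are deterministic, the noise variables $W_i$ are independent.

For real $t\ge1$, an interval $I$, and bandwidths $h_n>0$, define the index sets

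$$F(t,I)=\{1\le i\le t:\tilde u_i\in I\},\qquad F_n(u)=F\bigl(n,[u-h_n/2,\,u+h_n/2]\bigr).$$

We call $F_n(u)$, $u\in\mathcal U$, a *window* at time $n$. A nonempty window is determined by its leftmost and rightmost design points, so there are at most $n^2$ of them at time $n$. The estimator is

$$\hat m_n(u)=\frac1{|F_n(u)|}\sum_{i\in F_n(u)}\bigl(m(u_i)+W_i\bigr), \tag{3}$$

with the value $0$ if the window is empty. Let $U_n^*$ be a measurably chosen maximizer of $\hat m_n$. Using the same noise for every $m$, put

$$D_n=\sup_{m\in ulL(\alpha,L,\delta)}\ \sup_{u\in\mathcal U}|\hat m_n(u)-m(u)|,\qquad 
\rho_n=\frac L{\alpha+1}\Bigl(\frac{h_n}2\Bigr)^\alpha+\sigma\Bigl(\frac{2\log(1/h_n)}{nh_n}\Bigr)^{1/2}.$$

**THEOREM 3.1.** *Suppose that $h_n\to0$ and $nh_n/\log n\to\infty$.*

(a) *If $h_n=O(n^{-a})$ for some $a>0$, then*

$$\limsup_{n\to\infty}\frac{D_n}{\rho_n}\le1\qquad\text{a.s. and in }L^p. \tag{4}$$

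(b) *The quantity $\Gamma(\epsilon)=-\limsup_n\,(nh_n)^{-1}\log P(D_n>\epsilon)$ is positive for every $\epsilon>0$, and*

$$\liminf_{\epsilon\downarrow0}\frac{\Gamma(\epsilon)}{\epsilon^2}\ge\frac1{2\sigma^2}. \tag{5}$$

*Remark.* This contains [1, Thm. 3.1]. There, (4) is proved when $h_n$ is nonincreasing, $nh_n$ is nondecreasing, and $nh_n$ lies between constant multiples of two powers of $n$ with exponents in $(0,1)$. The bound (5) is proved there with $8\sigma^2$ in place of $2\sigma^2$, when $h_n\to0$ and $nh_n$ grows at least like a power of $n$.

*Proof.* We use two facts about the design, proved in the appendix. For every interval $I\subset[0,1]$,

$$\bigl|\,|F(n,I)|-n|I|\,\bigr|\le\log_2(2n). \tag{6}$$

For $u\in\mathcal U$ and $h_n\le2\Delta$,

$$\sum_{i\in F_n(u)}|\tilde u_i-u|^\alpha\le\Bigl(\frac{h_n}2\Bigr)^\alpha\Bigl(\frac{nh_n}{\alpha+1}+2\log_2(2n)\Bigr). \tag{7}$$

Write

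$$S(F)=\sum_{i\in F}W_i,\qquad M_n=\max_{u\in\mathcal U}|S(F_n(u))|.$$

Take $n$ so large that $h_n\le2\min(\Delta,\delta)$. By (6), $|F_n(u)|=(1+o(1))nh_n$ uniformly in $u$. Since $|u_i-u|\le|\tilde u_i-u|$, (3) and (7) give

$$D_n\le(1+o(1))\Bigl[\frac L{\alpha+1}\Bigl(\frac{h_n}2\Bigr)^\alpha+\frac{M_n}{nh_n}\Bigr], \tag{8}$$

where the $o(1)$ is deterministic.

(a) Fix $\epsilon>0$. By (8) and Theorem 4.2 below, there is a random variable $G\ge0$, with all moments finite, such that

$$\frac{D_n}{\rho_n}\le(1+o(1))\Bigl(1+\frac\epsilon\sigma\Bigr)\Bigl(1+\frac G{\log(1/h_n)}\Bigr).$$

The right side tends to $1+\epsilon/\sigma$ almost surely and in $L^p$. Let $\epsilon\to0$ along a sequence.

(b) Fix $\varsigma>\sigma$ and $s_0$ as in (1). There are at most $n^2$ windows, each of size at most $v_n=nh_n+\log_2(2n)$. For $y>0$, Lemma 4.1(a) below, with $v=v_n$ and $x=yv_n$, gives

$$P\bigl(M_n>v_n(\varsigma\sqrt{2y}+y/s_0)\bigr)\le2n^2e^{-yv_n}.$$

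The first term in the bracket of (8) tends to zero, $v_n/(nh_n)\to1$, and $\log n=o(nh_n)$. Hence

$$\Gamma(\epsilon)\ge y\qquad\text{whenever}\quad \varsigma\sqrt{2y}+y/s_0<\epsilon.$$

Such a $y>0$ exists for every $\epsilon>0$. For any $\varsigma'>\varsigma$, we may take $y=\epsilon^2/(2\varsigma'^2)$ once $\epsilon$ is small. Since $\varsigma'$ can be arbitrarily close to $\sigma$, (5) follows. □

Since $U_n^*$ maximizes $\hat m_n$, every $m$ in the class satisfies

$$m^*-m(U_n^*)\le2D_n. \tag{9}$$

**COROLLARY 3.2.** *Fix $h>0$. For $n\ge2$ let $h_n=h(\log n/n)^{1/(2\alpha+1)}$ and $r_n=(\log n/n)^{\alpha/(2\alpha+1)}$, and put*

$$c=\frac L{\alpha+1}\Bigl(\frac h2\Bigr)^\alpha+\sigma\Bigl(\frac2{h(2\alpha+1)}\Bigr)^{1/2}.$$

*Then, almost surely and in $L^p$,*

$$\limsup_n\frac{D_n}{r_n}\le c,\qquad \limsup_n\frac{\sup_m\,(m^*-m(U_n^*))}{r_n}\le2c.$$

*Proof.* Since $\log(1/h_n)/\log n\to1/(2\alpha+1)$, we have $\rho_n/r_n\to c$. Apply (4) and (9). □

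## 4. Limit laws for moving averages.

A union bound over all windows at time $n$ gives the right order for $M_n$, but with a multiple of $\log n$ where (4) requires $\log(1/h_n)$. In this section we recover the constant by applying the union bound to a better list of sets.

For $\varsigma$ and $s_0$ as in (1), put

$$\psi(v,x)=\varsigma\sqrt{2vx}+x/s_0.$$

The following standard lemma is our only probabilistic estimate.

**LEMMA 4.1.** (a) *If $|F|\le v$ and $x\ge0$, then*

$$P\bigl(|S(F)|>\psi(v,x)\bigr)\le2e^{-x}. \tag{10}$$

(b) *Let $(F_q)$ be a countable list of deterministic finite index sets, with weights $x_q\ge0$ such that $\sum_qe^{-x_q}<\infty$. Then there is a random variable $G\ge0$, with all moments finite, such that almost surely*

$$|S(F_q)|\le\psi(|F_q|,\,x_q+G)\qquad\text{for all }q. \tag{11}$$

*Proof.* (a) We may assume $v,x>0$. For $0<s\le s_0$, independence and (1) give $Ee^{\pm sS(F)}\le e^{\varsigma^2s^2v/2}$. By Markov's inequality,

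$$P\bigl(|S(F)|>x/s+\varsigma^2sv/2\bigr)\le2e^{-x}.$$

Take $s=\min\{s_0,\varsigma^{-1}\sqrt{2x/v}\}$. Then $x/s\le x/s_0+\varsigma\sqrt{vx/2}$ and $\varsigma^2sv/2\le\varsigma\sqrt{vx/2}$, which proves (10).

(b) Let $G$ be the least value in $[0,\infty]$ for which (11) holds. By (10), $P(G>g)\le2e^{-g}\sum_qe^{-x_q}$ for every $g\ge0$. □

**THEOREM 4.2.** *Let $h_n$ satisfy the hypotheses of Theorem* 3.1(a), *and put $\lambda_n=\log(1/h_n)$. For every $\epsilon>0$ there are a deterministic $n_0$ and a random variable $G\ge0$, with all moments finite, such that almost surely*

$$M_n\le(\sigma+\epsilon)\sqrt{2nh_n\lambda_n}\,\Bigl(1+\frac G{\lambda_n}\Bigr)\qquad\text{for all }n\ge n_0. \tag{12}$$

*Proof.* By hypothesis there is a constant $C\ge1$ such that, for all large $n$,

$$1/n\le h_n\le2\Delta\qquad\text{and}\qquad\log n\le C\lambda_n.$$

We consider only such $n$. Fix $\varsigma>\sigma$ and $0<\eta\le1$ with

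$$\varsigma\bigl(1+8\eta+\sqrt{40C\eta}\bigr)<\sigma+\epsilon. \tag{13}$$

Take $s_0$ as in (1), and put $\theta=1+\eta$.

*Rounding.* For integers $k\ge1$, $0\le l\le k$, and $0\le j\le\theta^l/\eta$, define the *cover*

$$H_{k,l,j}=F\bigl(\theta^k,\ [\,j\eta\theta^{-l},\ (j\eta+\theta)\theta^{-l}\,]\bigr).$$

Given $n$ and $u\in\mathcal U$, choose $k,l,j$ by

$$n\le\theta^k<\theta n,\qquad h_n\le\theta^{-l}<\theta h_n,\qquad j=\lfloor(u-h_n/2)\theta^l/\eta\rfloor.$$

These integers lie in the stated ranges. The cover $H=H_{k,l,j}$ contains $F_n(u)$, because

$$j\eta\theta^{-l}\le u-h_n/2\qquad\text{and}\qquad u+h_n/2\le(j+1)\eta\theta^{-l}+\theta^{-l}=(j\eta+\theta)\theta^{-l}.$$

Call $R=H\setminus F_n(u)$ a *remainder* at time $n$. Applying (6) at time $\lfloor\theta^k\rfloor$ to the part of the covering interval inside $[0,1]$ gives $|H|\le\theta^3nh_n+\log_2(4n)$. Also $|F_n(u)|\ge nh_n-\log_2(2n)$ and $\theta^3\le1+7\eta$. So for large $n$, uniformly in $u$,

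$$|H|\le(1+8\eta)nh_n,\qquad|R|\le8\eta\,nh_n. \tag{14}$$

*Counting.* Give the cover $H_{k,l,j}$ the weight $\log(k^3\theta^l)$, and give each remainder at time $n$ the weight $5\log n$. The time $n$ determines $k$ and $l$, and $\theta^l\le n$. Each remainder is determined by a window and a value of $j$, so there are at most $n^2(1+n/\eta)$ remainders at time $n$. Since

$$\sum_{k\ge1}\sum_{l=0}^k\frac{1+\theta^l/\eta}{k^3\theta^l}+\sum_{n\ge1}\frac{n^2(1+n/\eta)}{n^5}<\infty,$$

Lemma 4.1(b) provides a single $G$ for all covers and all remainders.

*Adding.* For the cover and remainder of a window at time $n$, we have $\theta^l\le1/h_n$ and $\log k=O(\log\log n)=o(\lambda_n)$. So for large $n$ their weights are at most $(1+8\eta)\lambda_n$ and $5C\lambda_n$, respectively. Note that $\psi(v,x+G)\le(1+G/\lambda_n)\psi(v,x)$ whenever $x\ge\lambda_n$. From $S(F_n(u))=S(H)-S(R)$, (11), and (14) we obtain

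$$\begin{aligned}
\frac{M_n}{1+G/\lambda_n}&\le\psi\bigl((1+8\eta)nh_n,\,(1+8\eta)\lambda_n\bigr)+\psi\bigl(8\eta\,nh_n,\,5C\lambda_n\bigr)\\
&=\varsigma\bigl(1+8\eta+\sqrt{40C\eta}\bigr)\sqrt{2nh_n\lambda_n}+\frac{(1+8\eta+5C)\lambda_n}{s_0}.
\end{aligned}$$

The last term is $o(\sqrt{nh_n\lambda_n})$, because $\lambda_n\le\log n=o(nh_n)$. Now (13) gives (12). □

## 5. The adaptive control scheme.

The control scheme of [1] alternates sampling with play of the current estimate. Given integers $\tau_i\ge0$, put $t_i=i+\sum_{k<i}\tau_k$. At time $t_i$ play $u_i$, and compute $U_i^*$ from the rewards at times $t_1,\dots,t_i$. Then play $U_i^*$ for the next $\tau_i$ steps.

The sampling times and arms are deterministic. The noise variables at these times are therefore independent and satisfy (1), so §3 applies to them. Let $\kappa(n)=\max\{i:t_i\le n\}$ be the number of samples taken by time $n$, and let $K=\max m-\min m$.

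The next theorem contains [1, Cor. 5.2].

**THEOREM 5.1.** *Take $h_i$, $r_i$, and $c$ as in Corollary* 3.2. *Let $b>0$ and $\tau_i=\lfloor b/r_i\rfloor$ for $i\ge2$, with $h_1$ and $\tau_1$ arbitrary. Put*

$$\tilde B(t)=\int_e^t b\,(s/\log s)^{\alpha/(2\alpha+1)}\,ds.$$

*Then*

$$\limsup_{n\to\infty}\frac{L_n}{\tilde B^{-1}(n)}\le K+2bc\qquad\text{a.s. and in }L^p,$$

*and $\tilde B^{-1}(n)$ is of exact order $n^{(2\alpha+1)/(3\alpha+1)}(\log n)^{\alpha/(3\alpha+1)}$.*

*Proof.* Put $Y_i=\tau_i(m^*-m(U_i^*))$, so that $0\le Y_i\le K\tau_i$ and

$$L_n\le\sum_{i=1}^{\kappa(n)}(K+Y_i). \tag{15}$$

By Corollary 3.2, $\limsup Y_i\le2bc$ almost surely and in $L^p$. Taking Cesàro means, with Minkowski's inequality in the $L^p$ case, gives $\limsup L_n/\kappa(n)\le K+2bc$ in both senses.

The integrand of $\tilde B$ increases on $[e,\infty)$, and its value at an integer $i\ge3$ is at most $\tau_i+1$. Hence $n\ge t_{\kappa(n)}\ge\tilde B(\kappa(n)-1)$ for large $n$, that is, $\kappa(n)\le1+\tilde B^{-1}(n)$. This proves the first claim.

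The same monotonicity shows that $\tilde B(t)$ is of exact order $t(t/\log t)^{\alpha/(2\alpha+1)}$. Inverting gives the second claim. □

*Remark.* If only the order of $L_n$ is wanted, as in [1, Cor. 5.2], even Theorem 4.2 can be skipped. Apply Lemma 4.1(b) to the windows themselves, with weight $4\log n$ at time $n$. Then (8) gives $D_n=O((1+G)r_n)$, and (9) and (15) give $L_n=O((1+G)\kappa(n))$, with deterministic implied constants.

**THEOREM 5.2.** *Suppose that $h_i\to0$ and $ih_i/\log i\to\infty$, and let $\tau_i=\lfloor be^{ih_i^2}\rfloor$ with $b>0$. Then for every $\epsilon>0$,*

$$E[L_n^\epsilon]=O\Bigl(\frac{\log n}{\min_{i\le n}h_i^2}\Bigr).$$

*In particular, $E[L_n^\epsilon]=O(h_n^{-2}\log n)$ if $h_i$ is nonincreasing.*

*Proof.* By (9),

$$E[L_n^\epsilon]\le\kappa(n)+\sum_{i\ge1}\tau_iP(D_i>\epsilon/2).$$

By Theorem 3.1(b) we can fix $0<y<\Gamma(\epsilon/2)$. For large $i$ the $i$th term is at most $be^{-ih_i(y-h_i)}\le bi^{-2}$, so the series converges.

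For large $n$, put $i=\kappa(n)-1$. Then $n\ge t_{i+1}\ge\tau_i+1\ge be^{ih_i^2}$, and so $\kappa(n)\le1+h_i^{-2}\log(n/b)$. □

*Remark.* The last assertion of the theorem is [1, Cor. 5.4]. Monotonicity is not listed among the hypotheses there, but it is used in the proof, and some such condition is necessary. To see this, let $h_i=i^{-1/2}$, except that $h_{n_j}=1/\log n_j$ along a sequence so sparse that $\sum_{l<j}\tau_{n_l}\le n_j/2$. All other $\tau_i$ equal $\lfloor be\rfloor$, so $\kappa(n_j)$ is of order $n_j$. If $m(u)=u$ and $\epsilon<1/2-\Delta$, then by (6) a fixed proportion of the sampled arms lose more than $\epsilon$. Thus $L_{n_j}^\epsilon$ is of order $n_j$, while $h_{n_j}^{-2}\log n_j=(\log n_j)^3$.

## 6. Concluding remarks.

The proof is short because it exploits the bound $\log n=O(\log(1/h_n))$, which already follows from the hypotheses in [1]. Under this bound, a union over polynomially many remainders costs only a constant factor, and their small size multiplies that factor by $\sqrt\eta$. The argument does not give (4) for bandwidths that decay more slowly than every power of $n$.

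The constant in (5) cannot be improved. With $m=0$ and $N(0,\sigma^2)$ noise, $\hat m_n(1/2)$ is a centered normal variable with variance $(1+o(1))\sigma^2/(nh_n)$, so $\Gamma(\epsilon)\le\epsilon^2/(2\sigma^2)$. The optimality of the constant in (4) for identically distributed noise is a separate result [1, Thm. 3.2], which we have neither used nor reproved.

## Appendix: Proof of (6) and (7).

The estimate (6) is the classical discrepancy bound for the van der Corput sequence, and (7) is an instance of Koksma's argument; see [8]. The splitting into lattices below is also used in [1].

The binary expansion of $n$ splits $\{0,\dots,n-1\}$ into at most $\log_2(2n)$ runs of the form $\{q2^k,\dots,(q+1)2^k-1\}$. As $i-1$ ranges over one run, its lowest $k$ digits take all values and its other digits are fixed. The corresponding $\tilde u_i$ are therefore the points in $[0,1)$ of a translate of $2^{-k}\mathbb Z$. The number of these points in an interval $I\subset[0,1]$ differs from $2^k|I|$ by at most $1$. Summing over the runs gives (6).

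For $0<t<h_n/2$, the set $\{x:t<|x-u|\le h_n/2\}$ consists of two subintervals of $[0,1]$, of total length $h_n-2t$. Hence, by (6),

$$\begin{aligned}
\sum_{i\in F_n(u)}|\tilde u_i-u|^\alpha&=\int_0^{h_n/2}\alpha t^{\alpha-1}\,\#\{i\le n:t<|\tilde u_i-u|\le h_n/2\}\,dt\\
&\le\int_0^{h_n/2}\alpha t^{\alpha-1}\bigl(n(h_n-2t)+2\log_2(2n)\bigr)\,dt.
\end{aligned}$$

The last integral equals the right side of (7).
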